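# A Short Proof of the Gumbel Limits for the Largest Sample Covariance of a 1-Dependent Normal Population, with a Correction at the Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n$ independent observations from a centered $p$-variate normal population with unit variances, correlation $\rho_n\in[-1/2,1/2]$ between adjacent coordinates, and no other correlations. Let $p\to\infty$, $\log p=o(n^{1/3})$ and $\rho_n\sqrt{n/\log p}\to\lambda\in[-\infty,\infty]$. Zhang, Zhang and Bai (2024) gave Gumbel limits for the largest off-diagonal sample covariance, with one normalization for $\lambda\le 2-\sqrt2$ and another for $\lambda>2-\sqrt2$. We give a short proof of their theorem for every $\lambda\ne2-\sqrt2$. At $\lambda=2-\sqrt2$ the published statement is false in general. There the same proof gives a necessary and sufficient condition for it, and identifies the other limits. The argument rests on a Taylor expansion of the $4\times4$ Wishart density and a telescoping inequality.

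*2020 Mathematics Subject Classification.* 60G70, 62H10, 62E20.

*Key words and phrases.* Gumbel distribution, sample covariance matrices, 1-dependent, Wishart density, phase transition.

## 1. Introduction and Main Results

When the number of variables is much larger than the sample size, a hypothesis about a covariance matrix is often tested through the largest entry of its sample version. Calibrating such a test requires the limit law of a maximum of many dependent quadratic forms.

Let $\boldsymbol X_k=(X_{k,1},\dots,X_{k,p})'$, $1\le k\le n$, be a sample from a centered population. We study

$$
J_{n1}=\max_{j-i\ge2}\frac1n\sum_{k=1}^nX_{k,i}X_{k,j},\qquad
J_{n2}=\max_{j-i=1}\frac1n\sum_{k=1}^nX_{k,i}X_{k,j},\qquad
J_n=\max\{J_{n1},J_{n2}\},
$$

where $1\le i<j\le p$.

For independent coordinates, the Gumbel law for maxima of this type goes back to Jiang (2004). Cai and Jiang (2011) treated the entries outside the band of a banded normal population, and Xiao and Wu (2013) the largest deviation from the true covariance. Fan and Jiang (2019) found a phase transition for equi-correlated normal populations.

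Jiang and Pham (2023) studied the largest sample *correlation* of a normal autoregressive population when $\log p=o(n^{1/5})$. They found a transition at $\rho_n\sqrt{n/\log p}\to2-\sqrt2$, and a maximum of two independent Gumbel variables in the critical window. Their method reduces the problem to a Gaussian field by a high-dimensional central limit theorem; see also Heiny et al. (2026). The sharp forms of such central limit theorems (Chernozhukov et al., 2026a,b) are deep results, and the maximum of the Gaussian field must still be analysed afterwards.

Zhang et al. (2024) considered the correlation matrix $\boldsymbol R=(r_{ij})_{p\times p}$ with

$$
r_{ii}=1,\qquad r_{ij}=\rho_n\ \text{ if }|i-j|=1,\qquad r_{ij}=0\ \text{ if }|i-j|\ge2. \tag{1.1}
$$

To state their result, put $L=\log p$, $\sigma_n=\sqrt{1+\rho_n^2}$ and

$$
\mu_1=2\sqrt L-\frac{\log L}{4\sqrt L},\qquad
\mu_2=\frac{\rho_n\sqrt n}{\sigma_n}+\sqrt{2L}-\frac{\log L-\log8}{2\sqrt{2L}},
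$$

$$
W_n=4\sqrt L\,\big(\sqrt nJ_n-\mu_1\big),\qquad
W_n'=2\sqrt{2L}\,\Big(\frac{\sqrt nJ_n}{\sigma_n}-\mu_2\Big).
$$

Let $\xi,\xi_1,\xi_2$ be independent with distribution function $F(x)=\exp(-Ke^{-x/2})$, where $K=1/(4\sqrt{2\pi})$. We work under the following assumptions.

**Assumption 1.1.** $\boldsymbol X_1,\dots,\boldsymbol X_n$ are independent $N_p(\boldsymbol0,\boldsymbol R)$ vectors, with $\boldsymbol R$ as in (1.1) and $|\rho_n|\le1/2$.

**Assumption 1.2.** $p=p_n\to\infty$ and $\log p=o(n^{1/3})$.

Suppose also that $\sup_n|\rho_n|<1/2$ and $\rho_n\sqrt{n/L}\to\lambda$. The main theorem of Zhang et al. (2024), their Theorem 1.8, asserts that $W_n\xrightarrow{d}\xi$ if $\lambda\le2-\sqrt2$ and that $W_n'\xrightarrow{d}\xi$ if $\lambda>2-\sqrt2$. We prove this for $\lambda\neq2-\sqrt2$. At $\lambda=2-\sqrt2$ it fails without a further condition (Remark 1.6), and we find the exact condition.

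The first step is a joint limit whose form does not depend on $\rho_n$.

**Theorem 1.3.** *Under Assumptions 1.1 and 1.2, set*

$$
U_n=4\sqrt L\,\big(\sqrt nJ_{n1}-\mu_1\big),\qquad
V_n=2\sqrt{2L}\,\Big(\frac{\sqrt nJ_{n2}}{\sigma_n}-\mu_2\Big).
$$

*Then $(U_n,V_n)\xrightarrow{d}(\xi_1,\xi_2)$.*

The two marginal limits are Theorem 1.5 of Zhang et al. (2024). The law of $J_n$ follows by comparing the two centerings.

**Theorem 1.4.** *Under Assumptions 1.1 and 1.2, suppose $\rho_n\sqrt{n/L}\to\lambda\in[-\infty,\infty]$.*

*(i) If $\lambda<2-\sqrt2$, then $W_n\xrightarrow{d}\xi$.*

*(ii) If $\lambda>2-\sqrt2$, then $W_n'\xrightarrow{d}\xi$.*

*(iii) Let $\lambda=2-\sqrt2$ and put*

$$
\delta_n=4\sqrt L\,\big(\rho_n\sqrt n-(2-\sqrt2)\sqrt L\big)-(\sqrt2-1)\log L+\sqrt2\log8. \tag{1.2}
$$

*Then $W_n\xrightarrow{d}\xi$ if and only if $\delta_n\to-\infty$. If $\delta_n\to\delta\in\mathbb R$, then $W_n\xrightarrow{d}\max\{\xi_1,\delta+\sqrt2\,\xi_2\}$. If $\delta_n\to\infty$, then $W_n'\xrightarrow{d}\xi$ and $W_n\to\infty$ in probability.*

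A constant $\rho_n$ has $\lambda\in\{-\infty,0,\infty\}$, which gives the following.

**Corollary 1.5.** *Under Assumptions 1.1 and 1.2, let $\rho_n=\rho$ be fixed. Then $W_n\xrightarrow{d}\xi$ if $\rho\le0$, and $W_n'\xrightarrow{d}\xi$ if $\rho>0$.*

*Remark 1.6.* Take $p=n$ and $\rho_n\sqrt n=(2-\sqrt2)\sqrt L+1$ for large $n$. Then $\lambda=2-\sqrt2$ and $\delta_n\sim4\sqrt L$. Hence $W_n\to\infty$ in probability, contrary to the published statement. The gap is at the end of the proof of Lemma 3.7 of Zhang et al. (2024). The exponent there has leading term $\{1-(2-\lambda)^2/2\}\log p$, which vanishes at $\lambda=2-\sqrt2$. Part (iii) is the counterpart for this model of Theorem 2 of Jiang and Pham (2023).

*Remark 1.7.* The proof of Zhang et al. (2024) uses a moving-average representation, a moderate deviation theorem, and the Chen–Stein method. It needs twelve lemmas on tail probabilities, divided by regime and by the sign of $\rho_n$, and it imports the non-adjacent entries from Cai and Jiang (2011).

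The simplification here comes from the fact that two entries involve at most four columns of the data. One estimate for a $4\times4$ Wishart matrix, in which $\rho_n$ does not appear, therefore supplies every tail probability that is needed. All regimes are then covered by a single computation. Beyond elementary facts about normal variables, we quote only the formula for the Wishart density.

*Remark 1.8.* Both tools have precedents. Comparing the Wishart density with that of the Gaussian orthogonal ensemble is the method of Jiang and Li (2015), Bubeck et al. (2016) and Rácz and Richey (2019) for total variation estimates. Related approximations of Wishart blocks appear in Cai et al. (2021). We use the comparison in fixed dimension, with a relative error. Proposition 2.2 is a known elementary substitute for the Poisson approximation of Arratia et al. (1989), and Isaev et al. (2021) give more general bounds of this kind. Both tools are proved in Section 3.

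## 2. Proof of Main Results

Assumptions 1.1 and 1.2 are in force throughout, and $n$ is large.

### 2.1. Some Notation

Let $I=\{(i,j):1\le i<j\le p\}$. Let $I_1$ consist of the pairs with $j-i\ge2$, and $I_2$ of those with $j-i=1$. For $\alpha=(i,j)\in I$, put

$$
Z_\alpha=\frac{1}{\sqrt{n(1+r_{ij}^2)}}\sum_{k=1}^n\big(X_{k,i}X_{k,j}-r_{ij}\big).
$$

By the formula for fourth moments of a normal vector, for $\beta=(g,h)\in I$,

$$
c_{\alpha\beta}:=\operatorname{Cov}(Z_\alpha,Z_\beta)=\frac{r_{ig}r_{jh}+r_{ih}r_{jg}}{\sqrt{(1+r_{ij}^2)(1+r_{gh}^2)}}. \tag{2.1}
$$

In particular $c_{\alpha\alpha}=1$. Let $(N_\alpha)_{\alpha\in I}$ be a centered normal vector with these covariances, and write $\bar\Phi(t)=P(N(0,1)>t)$.

### 2.2. Auxiliary Results

**Proposition 2.1.** *Uniformly in $\alpha,\beta\in I$, equal or not, and in $s,t\in\mathbb R$,*

$$
P(Z_\alpha>s,\ Z_\beta>t)=(1+o(1))\,P(N_\alpha>s,\ N_\beta>t)+O(p^{-5}).
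$$

**Proposition 2.2.** *Let $A_1,\dots,A_M$ be events, and let $\sim$ be a symmetric relation between distinct indices. Suppose each $A_a$ is independent of $\sigma(A_b:b\ne a,\ b\not\sim a)$. Then*

$$
\Big|P\Big(\bigcap_aA_a^c\Big)-\prod_a\big(1-P(A_a)\big)\Big|
\le\sum_a\sum_{b\sim a}\big[P(A_a\cap A_b)+P(A_a)P(A_b)\big].
$$

### 2.3. Proof of Theorem 1.3

Fix $x,y\in\mathbb R$ and set

$$
u=2\sqrt L+\frac{x-\log L}{4\sqrt L},\qquad
v=\sqrt{2L}+\frac{y-\log L+\log8}{2\sqrt{2L}}.
$$

Let $t_\alpha=u$ on $I_1$ and $t_\alpha=v$ on $I_2$. Put $A_\alpha=\{Z_\alpha>t_\alpha\}$ and $q_\alpha=\bar\Phi(t_\alpha)$. Then

$$
\{U_n\le x,\ V_n\le y\}=\bigcap_{\alpha\in I}A_\alpha^c.
$$

*Single entries.* We have $u^2=4L-\log L+x+o(1)$ and $v^2=2L-\log L+\log8+y+o(1)$. The normal tail formula $\bar\Phi(t)=(1+o(1))e^{-t^2/2}/(t\sqrt{2\pi})$ gives

$$
p^2\,\bar\Phi(u)\to2Ke^{-x/2},\qquad p\,\bar\Phi(v)\to Ke^{-y/2}. \tag{2.2}
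$$

Hence $\sum_\alpha q_\alpha\to Ke^{-x/2}+Ke^{-y/2}$ and $\max_\alpha q_\alpha\to0$. Also $p^{-5}=o(q_\alpha q_\beta)$ uniformly in $\alpha,\beta$. Proposition 2.1 with $\beta=\alpha$ now gives $P(A_\alpha)=(1+o(1))q_\alpha$ uniformly, so

$$
\prod_{\alpha\in I}\big(1-P(A_\alpha)\big)\to F(x)F(y). \tag{2.3}
$$

*Neighbours.* Call an index *close* to $\alpha=(i,j)$ if it is within distance one of $i$ or $j$. At most six indices are close to $\alpha$. Write $\beta\sim\alpha$ if $\beta\ne\alpha$ and $\beta$ contains such an index. This relation is symmetric.

Columns $i$ and $j$ of the data are jointly independent of all the columns whose indices are not close to $\alpha$. Thus Proposition 2.2 applies, and it remains to show that its error term tends to zero.

Each index lies in at most $p$ pairs of $I_1$ and at most two pairs of $I_2$. By (2.2),

$$
\sum_\alpha\sum_{\beta\sim\alpha}q_\alpha q_\beta
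\le6\big(p\,\bar\Phi(u)+2\bar\Phi(v)\big)\sum_\alpha q_\alpha=O(1/p). \tag{2.4}
$$

*Two entries.* Let $\beta\neq\alpha$. If $c_{\alpha\beta}=0$, then $P(N_\alpha>t_\alpha,N_\beta>t_\beta)=q_\alpha q_\beta$.

If $c_{\alpha\beta}\ne0$, then by (2.1) both indices of $\beta$ are close to $\alpha$. For each $\alpha$ there are at most $\binom62=15$ such $\beta$. Distinct pairs share at most one index, so at most one of the four factors in the numerator of (2.1) is a diagonal entry of $\boldsymbol R$. Hence $c_{\alpha\beta}\le\frac12+\frac14$ and $\operatorname{Var}(N_\alpha+N_\beta)\le7/2$. With $t=\min\{t_\alpha,t_\beta\}$, which tends to infinity uniformly,

$$
P(N_\alpha>t_\alpha,\ N_\beta>t_\beta)\le P(N_\alpha+N_\beta>2t)\le\bar\Phi\big(t\sqrt{8/7}\big)=o\big(\bar\Phi(t)\big)=o(q_\alpha+q_\beta).
$$

Proposition 2.1 therefore gives, uniformly in $\alpha\ne\beta$,

$$
P(A_\alpha\cap A_\beta)+P(A_\alpha)P(A_\beta)\le3q_\alpha q_\beta+o(1)\,(q_\alpha+q_\beta)\,\mathbf 1\{c_{\alpha\beta}\ne0\}.
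$$

Sum this over $\alpha$ and $\beta\sim\alpha$. The first term contributes $O(1/p)$ by (2.4). The second contributes at most $o(1)\cdot30\sum_\alpha q_\alpha=o(1)$. By Proposition 2.2 and (2.3), $P(U_n\le x,V_n\le y)\to F(x)F(y)$. $\square$

### 2.4. Proof of Theorem 1.4

Put $d_n=4\sqrt L\,(\sigma_n\mu_2-\mu_1)$. Since $J_n=\max\{J_{n1},J_{n2}\}$, we have the identities

$$
W_n=\max\big\{U_n,\ d_n+\sqrt2\,\sigma_nV_n\big\},\qquad
W_n'=\max\Big\{\frac{U_n-d_n}{\sqrt2\,\sigma_n},\ V_n\Big\}. \tag{2.5}
$$

By Theorem 1.3, $U_n$ and $V_n$ are tight, and $1\le\sigma_n\le\sqrt5/2$. So $d_n\to-\infty$ implies $W_n\xrightarrow{d}\xi$. Likewise, $d_n\to\infty$ implies $W_n'\xrightarrow{d}\xi$ and $W_n\to\infty$ in probability.

Define $\delta_n$ by (1.2) for every $\lambda$. Substituting $\mu_1$ and $\mu_2$ gives

$$
d_n=\delta_n+\sqrt2\,(\sigma_n-1)(4L-\log L+\log8)=\delta_n+O(\rho_n^2L),
\qquad \frac{\delta_n}{4L}\to\lambda-(2-\sqrt2).
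$$

If $\lambda=\pm\infty$, the remainder is $O(L)$, and so $d_n\to\pm\infty$. If $\lambda$ is finite, then $\rho_n^2=O(L/n)$, so that $\sigma_n\to1$ and $d_n=\delta_n+O(L^2/n)=\delta_n+o(1)$. This proves (i), (ii), and the cases $\delta_n\to\pm\infty$ of (iii).

If $\delta_n\to\delta\in\mathbb R$, then Theorem 1.3 and (2.5) give $W_n\xrightarrow{d}\max\{\xi_1,\delta+\sqrt2\,\xi_2\}$.

Finally, suppose $\lambda=2-\sqrt2$ and $\delta_n$ does not tend to $-\infty$. Along a subsequence, $\delta_n\to\delta\in(-\infty,\infty]$. Along that subsequence,

$$
P(W_n\le x)\to F(x)\,F\big((x-\delta)/\sqrt2\big)<F(x),
$$

where $F(-\infty)=0$. Hence $W_n$ does not converge in distribution to $\xi$. $\square$

*Remark 2.3.* The proof also covers the wider band left open in Remark 1.14 of Zhang et al. (2024). Fix $m\ge1$. Let $r_{ij}=\rho_n$ for $1\le|i-j|\le m$ and $r_{ij}=0$ for $|i-j|>m$, where $|\rho_n|\le1/2$ and $\boldsymbol R$ is positive semidefinite. Split $I$ and $J_n$ according to $j-i>m$ or $j-i\le m$, and replace $\log8$ by $\log(8m^2)$ throughout.

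Then $|I_2|=mp+O(1)$ and $mp\,\bar\Phi(v)\to Ke^{-y/2}$. Let "close" mean within distance $m$. The counts $6$, $2$ and $15$ become $4m+2$, $2m$ and $\binom{4m+2}{2}$, and nothing else changes. So Theorems 1.3 and 1.4 hold for this model under Assumption 1.2.

## 3. Proof of Auxiliary Results

### 3.1. Some Technical Tools

Let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n$ be independent $N_4(\boldsymbol0,\boldsymbol I_4)$ vectors. For $n\ge4$, the matrix $\sum_k\boldsymbol\zeta_k\boldsymbol\zeta_k'$ has the Wishart density, which is proportional to

$$
(\det S)^{(n-5)/2}e^{-\operatorname{tr}S/2} \tag{3.1}
$$

on positive definite matrices $S$ (Anderson, 2003, Section 7.2). Put

$$
H_n=\frac1{\sqrt n}\sum_{k=1}^n(\boldsymbol\zeta_k\boldsymbol\zeta_k'-\boldsymbol I_4).
$$

Let $G$ be a symmetric $4\times4$ matrix whose entries on and above the diagonal are independent centered normals, with variance $2$ on the diagonal and $1$ above it. Its density $f(A)$ is proportional to $e^{-\operatorname{tr}A^2/4}$. The entries of $G$ and of $H_n$ have the same means and covariances.

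**Lemma 3.1.** *Under Assumption 1.2, uniformly over Borel sets $B$ of symmetric $4\times4$ matrices,*

$$
P(H_n\in B)=(1+o(1))\,P(G\in B)+O(p^{-5}).
$$

*Proof.* Let $D$ be the set of symmetric matrices whose entries are all at most $7\sqrt L$ in absolute value. For independent standard normals $\eta,\eta'$ and $|s|\le1/4$, both

$$
Ee^{s(\eta^2-1)}=e^{-s}(1-2s)^{-1/2}\qquad\text{and}\qquad Ee^{s\eta\eta'}=(1-s^2)^{-1/2}
$$

are at most $e^{2s^2}$. Hence every entry $Y$ of $H_n$ or of $G$ satisfies $Ee^{sY}\le e^{2s^2}$ for $|s|\le\sqrt n/4$. Markov's inequality with $s=\pm\sqrt L$ gives $P(|Y|>7\sqrt L)\le2p^{-5}$. Therefore

$$
P(H_n\notin D)+P(G\notin D)=O(p^{-5}). \tag{3.2}
$$

For $A\in D$, the eigenvalues $a_1,\dots,a_4$ of $A$ are $O(\sqrt L)=o(\sqrt n)$. Thus $S=n\boldsymbol I_4+\sqrt nA$ is positive definite. By (3.1) and Taylor's formula, the density $f_n$ of $H_n$ satisfies, uniformly on $D$,

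$$
\log f_n(A)=C_n+\sum_{i=1}^4\Big[\frac{n-5}2\log\Big(1+\frac{a_i}{\sqrt n}\Big)-\frac{\sqrt n\,a_i}2\Big]
=C_n-\frac{\operatorname{tr}A^2}4+O\Big(\frac{L^{3/2}}{\sqrt n}\Big),
$$

where $C_n$ does not depend on $A$. The remainder is $o(1)$ by Assumption 1.2. So $f_n=\kappa_n(1+o(1))f$ uniformly on $D$, for some constants $\kappa_n$.

Integrating over $D$ and using (3.2) shows that $\kappa_n\to1$. Integrating over $B\cap D$ and using (3.2) again proves the lemma. $\square$

### 3.2. Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* Choose a set $T$ of four indices containing those of $\alpha$ and $\beta$, and let $\boldsymbol R_T$ be the corresponding submatrix of $\boldsymbol R$. The restrictions of the $\boldsymbol X_k$ to $T$ have the same joint law as the vectors $\boldsymbol R_T^{1/2}\boldsymbol\zeta_k$. So $(Z_\alpha,Z_\beta)$ has the law of two rescaled entries of $\boldsymbol R_T^{1/2}H_n\boldsymbol R_T^{1/2}$. That is, it has the law of $\Lambda(H_n)$ for a linear map $\Lambda$ into $\mathbb R^2$.

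The vector $\Lambda(G)$ is centered normal with the same covariance matrix as $\Lambda(H_n)$. Hence it has the law of $(N_\alpha,N_\beta)$. Apply Lemma 3.1 to $B=\Lambda^{-1}\big((s,\infty)\times(t,\infty)\big)$. $\square$

*Proof of Proposition 2.2.* Let $E_a=\bigcap_{b\le a}A_b^c$, with $E_0$ the whole space. The event $Q_a=\bigcap_{b<a,\,b\not\sim a}A_b^c$ contains $E_{a-1}$ and is independent of $A_a$. The difference $D_a=Q_a\setminus E_{a-1}$ is contained in $\bigcup_{b\sim a}A_b$. By this independence,

$$
\begin{aligned}
P(E_a)-\big(1-P(A_a)\big)P(E_{a-1})
&=P(A_a)P(E_{a-1})-P(A_a\cap E_{a-1})\\
&=P(A_a\cap D_a)-P(A_a)P(D_a).
\end{aligned}
$$

The last expression has absolute value at most $\sum_{b\sim a}[P(A_a\cap A_b)+P(A_a)P(A_b)]$. Multiply the identity by $\prod_{b>a}(1-P(A_b))\in[0,1]$ and sum over $a$. The left side telescopes to $P(E_M)-\prod_a(1-P(A_a))$. $\square$

## 4. Applications

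Consider a sample from $N_p(\boldsymbol0,\boldsymbol\Sigma)$ under Assumption 1.2, and the hypothesis $H_0:\boldsymbol\Sigma=\boldsymbol R$, with $\boldsymbol R$ as in (1.1) for a specified $|\rho_n|\le1/2$.

**Example 4.1.** A test that rejects when $W_n$ exceeds a quantile of $F$ has the intended asymptotic size if $\lambda<2-\sqrt2$. For the sequence in Remark 1.6, its size tends to one.

Theorem 1.3 gives a test that requires no choice of regime. Under $H_0$, we have $P(\max\{U_n,V_n\}\le x)\to F(x)^2$. Hence, for $0<\gamma<1$, the rejection region

$$
\Big\{\max\{U_n,V_n\}>-\log(8\pi)-2\log\log\frac1{1-\gamma}\Big\}
$$

has asymptotic size $\gamma$, whether or not $\rho_n\sqrt{n/\log p}$ converges.

## References

Anderson, T. W. *An Introduction to Multivariate Statistical Analysis*. Wiley, third edition (2003).

Arratia, R., Goldstein, L., and Gordon, L. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, **17** (1), 9–25 (1989).

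Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Z. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, **49** (3), 503–532 (2016).

Cai, T. T. and Jiang, T. Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices. *Ann. Statist.*, **39** (3), 1496–1525 (2011).

Cai, T. T., Jiang, T., and Li, X. Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. *Ann. Appl. Probab.*, **31** (6), 2953–2990 (2021).

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474 (2026a).

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. arXiv:2612.39623 (2026b).

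Fan, J. and Jiang, T. Largest entries of sample correlation matrices from equi-correlated normal populations. *Ann. Probab.*, **47** (5), 3321–3374 (2019).

Heiny, J., Jiang, T., Pham, T., and Qi, Y. Maximum of sparsely equicorrelated Gaussian fields and applications. arXiv:2603.05306 (2026).

Isaev, M., Rodionov, I., Zhang, R.-R., and Zhukovskii, M. Extremal independence in discrete random systems. arXiv:2105.04917 (2021).

Jiang, T. The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.*, **14** (2), 865–880 (2004).

Jiang, T. and Li, D. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.*, **28** (3), 804–847 (2015).

Jiang, T. and Pham, T. Asymptotic distributions of largest Pearson correlation coefficients under dependent structures. arXiv:2304.13102 (2023).

Rácz, M. Z. and Richey, J. A smooth transition from Wishart to GOE. *J. Theoret. Probab.*, **32** (2), 898–906 (2019).

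Xiao, H. and Wu, W. B. Asymptotic theory for maximum deviations of sample covariance matrix estimates. *Stochastic Process. Appl.*, **123** (7), 2899–2920 (2013).

Zhang, H., Zhang, Y., and Bai, Y. Limiting distributions of largest entries of sample covariance matrices from 1-dependent normal populations. *ALEA, Lat. Am. J. Probab. Math. Stat.*, **21**, 1309–1331 (2024).
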